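# The Communication Complexity of Distributed Optimization with a Low-dimensional Optimal Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines, up to logarithmic factors, how many bits a fixed number of machines must exchange to solve an $\ell_1$-regularized convex problem in $d$ variables whose solution lies in an unknown coordinate manifold of dimension $s$. If $\kappa$ is the ratio of the smoothness constant to the quadratic growth constant, the answer is
$$\min\{d+\sqrt{sd\kappa},\ sd\}$$
for all $d$, $s$, and $\kappa$. The main result is the lower bound. It holds at constant accuracy, with convex local functions, and against all randomized protocols, with no restriction on the messages, the rounds, or the local computation. The proof encodes a weak correlation between $n^2$ pairs of Gaussian variables in a linear system whose size and condition number are nearly linear in $n$. Many such systems then compete for a place in the support of the solution. Two protocols together attain the bound.

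## 1. Introduction

When the data of a learning problem are spread over several machines, exchanging information often takes longer than computing. Sparse models offer a way to lower this cost, because the final answer can be described by far fewer numbers than a gradient. Li et al. (2020) developed this idea through manifold identification. Their method gradually confines the iterates to the manifold $\mathcal M^*$ of vectors supported on the nonzero coordinates of the solution. Once $\mathcal M^*$ is found, a round within it costs $O(\dim\mathcal M^*)$ numbers instead of $O(d)$.

Their identification guarantee is asymptotic, so it leaves open how much a low-dimensional optimal manifold can save over a whole run. We answer this question for

$$\min_{w\in\mathbb R^d}\quad F(w):=\sum_{k=1}^K f_k(w)+\Psi(w),\qquad \Psi(w):=\lambda\|w\|_1, \tag{1}$$

where only machine $k$ knows the convex function $f_k$. We assume that $f:=\sum_k f_k$ has a $1$-Lipschitz gradient, and that $F$ has a minimizer $w^*$ with at most $s$ nonzero entries such that

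$$F(w)-F^*\ge \frac1{2\kappa}\|w-w^*\|^2\quad\text{for all } w. \tag{2}$$

Let $\mathcal C(d,s,\kappa,\epsilon)$ be the number of bits needed to reach objective error $\epsilon$, as defined in Section 2.1.

**Theorem 1.1.** *Fix $K\ge2$. There are constants $c,C>0$ such that for all $d\ge2$, $1\le s\le d$, $\kappa\ge1$, and $0<\epsilon\le10^{-3}$,*
$$\frac{c}{\log^{12}d}\ \le\ \frac{\mathcal C(d,s,\kappa,\epsilon)}{\min\{d+\sqrt{sd\kappa},\ sd\}}\ \le\ C\log^4\frac{d\kappa}{\epsilon}.$$

Ignoring logarithms, there are three regimes.

| Conditioning | Total communication | Equivalent number of full gradients |
|---|---|---|
| $\kappa\le d/s$ | $d$ | $1$ |
| $d/s\le\kappa\le sd$ | $\sqrt{sd\kappa}$ | $\sqrt{s\kappa/d}$ |
| $\kappa\ge sd$ | $sd$ | $s$ |

If $\mathcal M^*$ were given in advance, the theorem with $d=s$ would give the cost $s\min\{\sqrt\kappa,s\}$. Not knowing it multiplies the worst-case cost by a factor between $\sqrt{d/s}$ and $d/s$. In particular, no protocol can always pay for the ambient dimension once and then continue at a cost polynomial in $s$ and the logarithms.

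**Contributions.** Our main contribution is the lower bound. To our knowledge, earlier lower bounds for unrestricted protocols at inverse-polynomial accuracy are nearly linear in $d$ and grow with neither $s$ nor $\kappa$. Ours has the correct dependence on all three parameters over their whole range. Its endpoint $s=d$ also gives a nearly quadratic bound for the two-machine problem of Tsitsiklis & Luo (1987). The matching protocols adapt known techniques, which are credited in Section 4.

**Organization.** Section 2 describes the model and the two protocols. Section 3 states their guarantees and develops the lower bound. Section 4 reviews related work, and Section 5 concludes. All proofs are in the appendix.

## 2. Two Communication-efficient Protocols

The first protocol is a sketched accelerated method, suited to $\kappa\le sd$. The second eliminates candidate solutions, and its cost depends on $\kappa$ only through logarithms. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and logarithms are natural.

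### 2.1. How Is Communication Counted?

The machines know $d,s,\kappa,\lambda,\epsilon$ and share random coins. They broadcast bits, and the coins and the previous bits determine who speaks next. A bit may be any measurable function of what its sender knows. The cost is the worst-case total number of bits. On every instance, machine 1 must output a point with $F(w)-F^*\le\epsilon$ with probability at least $0.9$.

Counting bits requires a scale, so we also assume
$$0\le\lambda\le1,\qquad F(0)-F^*\le1,\qquad \|\nabla f_k(0)\|_\infty\le3. \tag{3}$$
We define $\mathcal C(d,s,\kappa,\epsilon)$ as the least cost of a protocol for this class.

Constants can be dropped locally, so we may take $f_k(0)=0$. By (2) and (3), $w^*$ lies in the ball $\mathcal B$ of radius $R:=\sqrt{2\kappa}$ about the origin. Each $\nabla f_k$ is $1$-Lipschitz, because the summands are convex. We write $\mathsf L:=\log(Kd\kappa/\epsilon)$.

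### 2.2. Sketched Acceleration

The first protocol computes a full gradient only occasionally. In between, it sends random projections of the change in the gradient. The projection error is large in the Euclidean norm but small in each coordinate, which suffices when the distance to be traveled is a sparse vector. Set
$$q=2+2\log d,\quad p=\frac q{q-1},\quad \alpha=\frac1{2\sqrt\kappa},\quad T=\lceil20\sqrt\kappa\rceil,$$
$$P=2\lceil\sqrt{d/s}\rceil,\quad\theta=1/P,\quad m=\lceil3sq^2P\rceil.$$

**Algorithm 1:** One stage, started from $y^0\in\mathcal B$.

1. Obtain $z^0$ by keeping the $s$ entries of $y^0$ of largest magnitude. Let $V$ be the Bregman divergence of $z\mapsto\frac12\|z-z^0\|^2+\frac1{2s}\|z-z^0\|_p^2$.
2. For $t=0,\dots,T-1$:
   - If $P$ divides $t$, set $u=y^0$ when $t=0$ and $u=\theta\sum_{i=t-P+1}^t y^i$ otherwise, and broadcast each $\nabla f_k(u)$.
   - Set $x=\alpha z^t+\theta u+(1-\alpha-\theta)y^t$.
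   - Draw shared independent uniform vectors $\xi_1,\dots,\xi_m\in\{\pm1\}^d$. Broadcast the numbers $\xi_j^\top(\nabla f_k(x)-\nabla f_k(u))$, and form
$$g=\nabla f(u)+\frac1m\sum_{j=1}^m\xi_j\xi_j^\top(\nabla f(x)-\nabla f(u)).$$
   - Set $z^{t+1}=\arg\min_{z\in\mathcal B}\{g^\top z+\Psi(z)+\alpha V(z,z^t)\}$ and $y^{t+1}=x+\alpha(z^{t+1}-z^t)$.
3. Return $T^{-1}\sum_{t=1}^Ty^t$.

We run $\lceil\log_2(20/\epsilon)\rceil$ successive stages from the origin, rounding each broadcast number to $O(\mathsf L)$ bits.

### 2.3. Eliminating Sparse Candidates

Put $F_1=f_1+\Psi$ and $F_k=f_k$ for $k>1$. A *candidate at level $v$* is a tuple $(w,a_1,\dots,a_K)$ on a fine grid, where $w\in\mathcal B$ is $s$-sparse and $\sum_ka_k\le v$. The number $a_k$ is a guess for $F_k(w)$. There are only $\exp(O((s+K)\mathsf L))$ candidates, and all machines keep the same list of live ones.

A *step* takes place on a compact convex set $\mathcal X\subseteq\mathcal B$. Machine $k$ looks for an affine function $\ell\le F_k$ on $\mathcal X$ such that $a_k<\ell(w)$ for at least a $1/K$ fraction of the live candidates with $w\in\mathcal X$. The first machine that has such a *cut* broadcasts it, and those candidates are deleted. If no machine has one, the step *stalls*.

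A stall certifies that $\min_{\mathcal X}F$ is not much larger than $v$. We use this first to locate $F^*$ and then to locate $w^*$. Appendix A.2 specifies the grids and the sets $\mathcal X$.

## 3. Analysis

We first bound the cost of the two protocols, and then show that no protocol does substantially better. Theorem 1.1 follows from Theorems 3.1, 3.2, and 3.6.

### 3.1. Communication Upper Bounds

**Theorem 3.1.** *The protocol of Section 2.2 succeeds with probability at least $0.9$. It uses $O(\sqrt\kappa\log(1/\epsilon))$ rounds, and each machine sends*
$$O\big((d+\sqrt{sd\kappa}\log^2d)\,\mathsf L\log(1/\epsilon)\big)\ \text{bits.}$$

**Theorem 3.2.** *The protocol of Section 2.3 always succeeds and uses $O(K(s+K)(d+K)\mathsf L^3)$ bits.*

### 3.2. A Linear System That Detects Weak Correlation

For the lower bound, two players suffice: Alice is machine 1, and Bob simulates the others. Let $X,Y$ be standard Gaussian vectors of the same dimension, jointly Gaussian with $\mathbb E_\rho XY^\top=\rho I$ under the law $\mathbb P_\rho$. Alice's input $\mathsf a$ consists of $X$ and independent auxiliary randomness. Bob's input is $\mathsf b=Y$.

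**Lemma 3.3.** *For large $n$, let $\Lambda=\log n$, $\rho=\Lambda/n$, and $X,Y\in\mathbb R^{n^2}$. There are $D=O(n\Lambda^2)$, $\eta=\Theta(1/(n\Lambda^5))$, and maps*
$$\mathsf a\mapsto(A_1,g)\in\mathbb R^{D\times D}\times\mathbb R^D,\qquad \mathsf b\mapsto A_2\in\mathbb R^{D\times D},$$
*such that $A_1+A_2-\eta I$ is skew-symmetric and the following holds for $\chi:=\eta\,g^\top(A_1+A_2)^{-1}g$. With probability $1-o(1)$, we have $\|A_1\|,\|A_2\|,\eta\|g\|\le1$ and*
$$\chi\le1\ \text{ under }\mathbb P_0,\qquad 2\le\chi\le\Lambda^3\ \text{ under }\mathbb P_\rho .$$

To construct the system, we read $X$ and $Y$ as Hermitian matrices. Correlation $\rho$ changes the number of eigenvalues of their sum above a fixed level by about $\Lambda$, while this number fluctuates by only about $\sqrt\Lambda$. The change decides whether the corresponding eigenspace meets a random subspace. A rational approximation with $O(\Lambda^2)$ poles expresses membership in the eigenspace by linear equations. The scaling of these equations keeps the condition number nearly linear in $n$, which is needed for the sharp dependence on $\kappa$.

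### 3.3. Finding Correlated Blocks

A function $\mathsf T(\mathsf a,\mathsf b)\in[0,1]$ is a *test of weight $\Omega$* if
$$\mathsf T(\mathsf a,\mathsf b)=\int\alpha_j(\mathsf a)\beta_j(\mathsf b)\,d\pi(j)$$
for functions $\alpha_j,\beta_j$ with values in $[0,1]$ and a measure $\pi$ of mass at most $\Omega$.

**Lemma 3.4.** *Let $0<\rho\le1/4$ and $\nu=2\rho^2/(1-2\rho)$. Every test of weight $\Omega$ satisfies*
$$(\mathbb E_\rho\mathsf T)^{1+\nu}\le\Omega^\nu\sqrt{\mathbb E_0\mathsf T}.$$

Fix disjoint sets of *active* and *inactive* pairs $(\mathsf a,\mathsf b)$ with $\mathbb P_\rho(\text{active})\ge0.99$ and $\mathbb P_0(\text{inactive})\ge0.99$. In the *selection problem*, the players receive $G$ groups of $B\ge2$ pairs. In each group one pair is active and the rest are inactive. Alice must name the active pair of every group.

**Lemma 3.5.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that $\rho^{-2}\ge C_0\log(GB)$. A protocol that errs on an expected fraction of at most $0.15$ of the groups, on every valid input, costs at least $c_0GB/\rho^2$ bits.*

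### 3.4. The Cost of Finding the Manifold

We give each pair a block of variables and a convex penalty built from Lemma 3.3. The penalty vanishes along a ray if the pair is active, and only at the origin if it is inactive. A weak coupling asks each group for one unit of total activity. The minimizer is then supported exactly on the active blocks.

There are about $d/n$ blocks, and each costs about $n^2$ bits. Sparsity requires $n\lesssim s$ and $B\approx d/s$, and the condition number is about $Bn^2$. Taking $n$ as large as possible gives the main result.

**Theorem 3.6.** *There is an absolute constant $c>0$ such that, for $K\ge2$ and all parameters in Theorem 1.1,*
$$\mathcal C(d,s,\kappa,\epsilon)\ge c\,\frac{\min\{d+\sqrt{sd\kappa},\ sd\}}{\log^{12}d}.$$
*This holds already for $\lambda=1$ and convex piecewise quadratic $f_k$.*

**Remark 3.7.** *The proof uses the output only to decide which blocks of $w^*$ are nonzero. The bound therefore applies to identifying the support on these instances, even if no approximate solution is requested.*

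## 4. Related Work

**Manifold Identification and Sparse Learning.** Li et al. (2020) prove finite identification under a nondegeneracy condition and superlinear convergence afterward. Our lower bound concerns the initial phase, which their asymptotic cost does not count. Wang et al. (2017) and Acharya et al. (2019) save communication for statistical learning goals, and Braverman et al. (2016) give lower bounds for sparse estimation. Here the local functions are arbitrary and the goal is to minimize their sum.

**Communication Lower Bounds.** Tsitsiklis & Luo (1987) proved a deterministic bound of order $d\log(1/\epsilon)$ for two convex functions. Korhonen & Alistarh (2021) treat randomized protocols on many machines and leave the dependence on $\kappa$ open. The quadratic bounds of Vempala et al. (2020) concern exact solutions, or multiplicative guarantees that force them; see also Ghadiri et al. (2024). Arjevani & Shamir (2015) bound the number of rounds for a restricted class of methods. Theorem 3.6 needs neither high precision nor an oracle or span restriction.

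**Tools Behind the Lower Bound.** The $\rho^{-2}$ cost of detecting one correlation is known from Chakrabarti & Regev (2012) and Hadar et al. (2019). Lemma 3.4 is a multiplicative form of the former's comparison of three correlations, proved with Föllmer's drift as presented by Lehec (2013). Lemma 3.5 follows the direct-sum method of Bar-Yossef et al. (2004), with the sampling scheme of Barak et al. (2013). Inputs with two planted witnesses also appear in Göös & Watson (2016). The rational approximation is sinc quadrature (Stenger, 1993). The new steps are the system of Lemma 3.3 and its use in an exactly sparse convex problem with sharp conditioning.

**Tools Behind the Protocols.** Dvurechensky et al. (2021) showed that an $\ell_1$ geometry saves a factor of about $\sqrt d$ in accelerated random-direction methods for smooth problems with sparse solutions. Algorithm 1 combines this idea with gradient sketching (Hanzely et al., 2018), the snapshot momentum of Allen-Zhu (2018), and sparsifying restarts (Juditsky et al., 2020). The elimination protocol adapts the halving argument of Aho et al. (1983). Braverman et al. (2021) use related halving for disjointness of convex sets.

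## 5. Conclusions

Up to logarithmic factors, an unknown optimal manifold of dimension $s$ reduces the communication for (1) to $\min\{d+\sqrt{sd\kappa},sd\}$ bits, and no further.

Several questions remain. The elimination protocol takes exponential local time, and we have not determined the best dependence on $K$. Our main hard instances satisfy quadratic growth but are not strongly convex. They also violate the nondegeneracy condition $-\nabla f(w^*)\in\operatorname{relint}\partial\Psi(w^*)$, and it would be useful to know how much a quantitative version of that condition can save.

## A. Proofs

### A.1. Proof of Theorem 3.1

*Proof.* Round the broadcast numbers to multiples of $\tau$. Write $g=\nabla f(x)+e+\zeta$, where $e$ is the sketching error and the rounding error satisfies $\|\zeta\|_\infty\le2K\tau$. Given the past, $\mathbb Ee=0$.

Let $v=\nabla f(x)-\nabla f(u)$. Each $e_i=m^{-1}\sum_j\sum_{l\ne i}\xi_{ji}\xi_{jl}v_l$ is a weighted sum of independent signs with variance at most $\|v\|^2/m$. Let $\ell$ be the tangent of $f$ at $x$, and put $\Delta=f(u)-\ell(u)$. Convexity and smoothness give $\|v\|^2\le2\Delta$. By Khintchine's inequality,
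$$\mathbb E\|e\|_q^2\le d^{2/q}(q-1)\|v\|^2/m\le6q\Delta/m. \tag{4}$$

Put $h=z^{t+1}-z^t$ and $V_t=V(w^*,z^t)$. Since $y^{t+1}=\alpha z^{t+1}+\theta u+(1-\alpha-\theta)y^t$,
$$F(y^{t+1})\le\alpha(\ell+\Psi)(z^{t+1})+\theta(F(u)-\Delta)+(1-\alpha-\theta)F(y^t)+\tfrac{\alpha^2}2\|h\|^2 .$$
Optimality of $z^{t+1}$ gives
$$(\ell+\Psi)(z^{t+1})\le F^*+\alpha\big(V_t-V_{t+1}-V(z^{t+1},z^t)\big)-(e+\zeta)^\top(z^{t+1}-w^*).$$
The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\|\cdot\|_p$, so
$$V(z^{t+1},z^t)\ge\tfrac12\|h\|^2+\tfrac1{2sq}\|h\|_p^2 .$$
Moreover, $-\alpha e^\top h-\frac{\alpha^2}{2sq}\|h\|_p^2\le\frac{sq}2\|e\|_q^2$, whose expectation is at most $\theta\Delta$ by (4). The term $e^\top(z^t-w^*)$ has mean zero. With $\delta_t=\mathbb EF(y^t)-F^*$ and $\epsilon'=4K\tau\sqrt dR$, we obtain
$$\delta_{t+1}+\alpha^2\mathbb EV_{t+1}\le\theta(\mathbb EF(u)-F^*)+(1-\alpha-\theta)\delta_t+\alpha^2\mathbb EV_t+\alpha\epsilon' .$$

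Sum over $t<T$. By convexity, the terms containing $u$ total at most $\delta_0+\theta\sum_{t=1}^T\delta_t$. Hence
$$\alpha\sum_{t=1}^T\delta_t\le2\delta_0+\alpha^2\mathbb EV_0+T\alpha\epsilon' .$$
The vector $z^0-w^*$ is $2s$-sparse and has norm at most $2\|y^0-w^*\|$. Thus $V_0\le6\|y^0-w^*\|^2$, and (2) gives $\alpha^2\mathbb EV_0\le3\delta_0$. The expected error of the returned point is therefore at most $\delta_0/2+\epsilon'$.

Choose $\tau$ so that $\epsilon'=\epsilon/40$. After all stages the expected error is at most $\epsilon/10$, and Markov's inequality gives the success probability. All iterates lie in $\mathcal B$, so each number needs $O(\mathsf L)$ bits. In one stage a machine sends at most $Tm+d(1+T/P)$ numbers, which proves the cost bound. □

### A.2. Proof of Theorem 3.2

*Proof.* On $\mathcal B$, the functions $F_k$ and $F$ have subgradients of norm at most $L:=K(4\sqrt d+R)$. Fix $\tau\le1$. In a candidate, the entries of $w$ are multiples of $\tau/(L\sqrt d)$, and the $a_k$ are multiples of $\tau/K$ with $|a_k|\le LR+1$.

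Round $w^*$ toward zero to get $\bar w$, and round $F_k(\bar w)$ upward to get $\bar a_k$. Then $F(\bar w)\le F^*+\tau$ and $\sum_k\bar a_k\le F^*+2\tau$. No cut deletes this *true candidate*.

Cuts are taken from a public grid of affine functions. We choose it so that every tangent of an $F_k$ at a point of $\mathcal B$ has a grid function below it and within $\tau/K$ of it on $\mathcal B$. A cut then takes $O(d\mathsf L)$ bits. We claim that
$$\text{a stall on }\mathcal X\text{ implies }\min_{\mathcal X}F\le v+\tau. \tag{5}$$
Indeed, the optimality condition on $\mathcal X$ gives tangents of the $F_k$ whose sum is at least $\min_{\mathcal X}F$ on $\mathcal X$. If this minimum exceeds $v+\tau$, the rounded tangents satisfy $\sum_k\ell_k>v$ on $\mathcal X$. Every candidate there has $a_k<\ell_k(w)$ for some $k$, so some machine has a cut.

*Locating $F^*$.* For a given $v$, start with all candidates and take steps on $\mathcal B$ until none remains or a step stalls. The first outcome implies $v<F^*+2\tau$, and the second implies $v\ge F^*-\tau$. Since $F^*\in[-1,0]$, bisection with $O(\log(1/\tau))$ such runs finds a number in $[F^*-\tau,F^*+3\tau]$. Adding $3\tau$ gives a level $v\in[F^*+2\tau,F^*+6\tau]$.

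*Locating $w^*$.* Start again at this level, where the true candidate is live. By (2) and (5), a stall on $\mathcal X$ implies
$$\operatorname{dist}(\bar w,\mathcal X)\le r:=5\sqrt{\kappa\tau}.$$
Before each step, let $w,w'$ be the points of two independent uniformly chosen live candidates. There are two cases.

Suppose that $\Pr(\|w-w'\|\le10r\sqrt d)\ge1/2$. Then some ball of radius $10r\sqrt d$ about a live point contains half the candidates. Take a step on its intersection with $\mathcal B$. If the step stalls, output the center, which is within $11r\sqrt d$ of $\bar w$.

Otherwise, recall that a uniform unit vector $e$ satisfies $|e^\top x|\le\|x\|/(10\sqrt d)$ with probability at most $0.1$ for each $x\neq0$. Hence some unit vector $e$ has $\Pr(|e^\top(w-w')|>r)\ge0.45$. Let $q_-$ be the least number with $\Pr(e^\top w\le q_-)\ge0.1$, and let $q_+$ be the greatest with $\Pr(e^\top w\ge q_+)\ge0.1$. Both projections lie in $[q_-,q_+]$ with probability at least $0.64$, so $q_+-q_->r$. Take a step on $\{w\in\mathcal B:e^\top w\le q_-\}$. If it stalls, delete all candidates with $e^\top w\ge q_+$. The true candidate is not among them.

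Every step that does not terminate deletes at least a $1/(10K)$ fraction of the list, and the list never becomes empty. Each run in either phase therefore has $O(K(s+K)\mathsf L)$ steps of $K+O(d\mathsf L)$ bits. The final error is at most $\tau+11Lr\sqrt d$. This is at most $\epsilon$ for a choice of $\tau$ with $\log(1/\tau)=O(\mathsf L)$. □

### A.3. Proof of Lemma 3.3

*Proof.* "With high probability" means with probability $1-o(1)$ as $n\to\infty$. Identify $X$ and $Y$ linearly with matrices from the Gaussian unitary ensemble, normalized by $\mathbb E|X_{ij}|^2=1/n$. The number $\mathcal N(I)$ of eigenvalues of such a matrix in an interval $I$ satisfies the following, uniformly for $t\in[1/2,1]$.

- $\mathbb E\,\mathcal N((t,\infty))=\frac n{2\pi}\int_t^2\sqrt{4-x^2}\,dx+O(1)$ (Götze & Tikhomirov, 2005).
- $\operatorname{Var}\mathcal N((t,\infty))=O(\log n)$ (Gustavsson, 2005).
- $\mathbb E\,\mathcal N(I)=O(n|I|)$ for every $I$ (see Aizenman et al., 2017).

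*Step 1: Counting eigenvalues.* Let $H=(X+Y)/\sqrt2-I$, and let $n_+$ be its number of positive eigenvalues. Under $\mathbb P_r$, this count has the law of $\mathcal N(((1+r)^{-1/2},\infty))$. Its means for $r=\rho$ and $r=0$ differ by $(\sqrt3/(4\pi)+o(1))\Lambda$. Let $k$ be an integer nearest to their midpoint. By Chebyshev's inequality, with high probability,
$$n_+<k\ \text{ under }\mathbb P_0,\qquad k<n_+<k+\Lambda\ \text{ under }\mathbb P_\rho. \tag{6}$$

By the third fact, an eigenvalue of $H$ lies within $1/(n\Lambda)$ of zero with probability $O(1/\Lambda)$. The inverse squares of the other eigenvalues have expected sum $O(n^2\Lambda)$. Hence $\|H^{-1}\|_F\le n\Lambda$ with high probability under both laws.

Alice draws a $k\times n$ matrix $\Gamma$ of independent complex Gaussians of variance $1/n$. With high probability $\|X\|,\|Y\|,\|\Gamma\|\le3$.

*Step 2: Linear equations for the eigenspace.* Put $h=1/\Lambda$ and $Z=\{\pm\mathrm i\,e^{jh}:|j|\le\lceil4\Lambda^2\rceil\}$. For real $x\ne0$, define
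$$\psi(x)=\frac h\pi\sum_{z\in Z}\frac{|z|}{x-z}=\operatorname{sign}(x)\,\frac h\pi\sum_{|j|\le\lceil4\Lambda^2\rceil}\operatorname{sech}(\log|x|-jh).$$
Poisson summation gives
$$\frac h\pi\sum_{j\in\mathbb Z}\operatorname{sech}(u-jh)=\sum_{l\in\mathbb Z}\operatorname{sech}(\pi^2l/h)e^{2\pi\mathrm ilu/h}=1+O(n^{-\pi^2}).$$
For $|u|\le2\Lambda$, the terms omitted from $\psi$ total $O(n^{-2})$. Thus $\|\psi(H)-\operatorname{sign}H\|=O(n^{-2})$.

Let $\omega_z=\max\{1,|z|\}$ and $\beta_z=\sqrt{|z|/\omega_z}$. For $x,y_z\in\mathbb C^n$, define a linear map $M:(x,(y_z))\mapsto(r_0,(r_z),r_\Gamma)$ by
$$r_0=\frac x2-\frac h{2\pi}\sum_z\beta_zy_z,\qquad r_z=\frac{(H-z)y_z}{\omega_z}-\beta_zx,\qquad r_\Gamma=\Gamma x .$$
Write $M=M_1+M_2$, where $M_2$ collects the terms containing $Y$. Alice knows $M_1$, Bob knows $M_2$, and both have norm $O(\Lambda)$.

For the analysis only, define $M^\circ$ by adding $\frac12(\psi(H)-\operatorname{sign}H)x$ to $r_0$. Then $\|M-M^\circ\|=O(n^{-2})$. Put $J_z=\omega_z(H-z)^{-1}$, and let the columns of $U_+$ and $U_-$ be orthonormal bases of the positive and negative eigenspaces of $H$. Since $\beta_z^2J_z=|z|(H-z)^{-1}$, the equations of $M^\circ$ are equivalent to
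$$y_z=\beta_zJ_zx+J_zr_z,\qquad U_-U_-^*x=r_0+\frac h{2\pi}\sum_z\beta_zJ_zr_z,\qquad\Gamma x=r_\Gamma. \tag{7}$$

Let $E$ be the block column with blocks $I$ and $\beta_zJ_z$. Let $E'$ be the block row with blocks $I$ and $\frac h{2\pi}\beta_zJ_z$. For $|z|\le1$, the third fact gives
$$\mathbb E\|\beta_zJ_z\|_F^2\le O(n)\int\frac{|z|}{x^2+|z|^2}\,dx=O(n),$$
and $\|J_z\|_F\le\|H^{-1}\|_F$. For $|z|>1$, we have $\|J_z\|\le1$. Thus, with high probability,
$$\|E'\|_F^2\le\|E\|_F^2\le n\Lambda^3,\qquad\sum_z\|J_z\|_F^2=O(n^2\Lambda^4). \tag{8}$$

*Step 3: A small left inverse.* Condition on an $H$ satisfying these bounds, and suppose that $\Gamma$ has $k'>n_+$ rows. The matrices $\Gamma_\pm=\Gamma U_\pm$ are independent and Gaussian. With $r=(r_0,(r_z))$, equations (7) give
$$x=U_-U_-^*E'r+U_+\Gamma_+^\dagger(r_\Gamma-\Gamma_-U_-^*E'r),\qquad (x,(y_z))=Ex+(0,(J_zr_z)).$$
These formulas define a left inverse of $M^\circ$. The complex inverse Wishart identity
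$$\mathbb E(\Gamma_+^*\Gamma_+)^{-1}=\frac n{k'-n_+}I$$
yields
$$\mathbb E\|EU_+\Gamma_+^\dagger\|_F^2\le n\|E\|_F^2,\qquad\mathbb E\|EU_+\Gamma_+^\dagger\Gamma_-U_-^*E'\|_F^2\le\|E\|_F^2\|E'\|_F^2 .$$
Also $\|EU_-U_-^*E'\|_F\le\|E\|_F\|E'\|_F$. By (8), the left inverse has expected squared Frobenius norm $O(n^2\Lambda^6)$.

The pseudoinverse has the least Frobenius norm among left inverses. Hence the singular values satisfy $\sum_i\sigma_i(M^\circ)^{-2}\le n^2\Lambda^7$ with high probability. A perturbation of norm $O(n^{-2})$ changes each of them by a factor $1+o(1)$, so
$$\sum_i\sigma_i(M)^{-2}\le2n^2\Lambda^7. \tag{9}$$

*Step 4: Regularization.* Put $\eta_0=1/(n\Lambda^4)$ and $S=\eta_0^2(M^*M+\eta_0^2I)^{-1}$. Under $\mathbb P_0$, (6) and (9) give $\operatorname{tr}S\le2/\Lambda$.

Under $\mathbb P_\rho$, the positive eigenspace meets $\ker\Gamma$ nontrivially. By (7), $M^\circ$ has a nonzero kernel, so $\|S\|\ge1/2$. Appending $\lceil\Lambda\rceil$ Gaussian rows to $\Gamma$ makes (9) applicable. It decreases $S$ by a matrix of rank at most $\lceil\Lambda\rceil$ and norm at most one. Therefore $\operatorname{tr}S\le2\Lambda$ with high probability.

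Now regard all complex spaces as real, which doubles the traces. For a large absolute constant $C$, set
$$A_1=\frac1{C\Lambda}\begin{pmatrix}\eta_0I&M_1^\top\\-M_1&\eta_0I\end{pmatrix},\qquad A_2=\frac1{C\Lambda}\begin{pmatrix}0&M_2^\top\\-M_2&0\end{pmatrix},\qquad\eta=\frac{\eta_0}{C\Lambda}.$$
Alice draws a standard Gaussian vector $g_0$ and sets $g=\Lambda^{1/4}(g_0,0)$. The claims on dimensions, norms, and skew-symmetry follow.

The upper-left block of $\eta(A_1+A_2)^{-1}$ is $S$, so $\chi=\Lambda^{1/2}g_0^\top Sg_0$. Its conditional mean is at most $4\Lambda^{-1/2}$ under $\mathbb P_0$ and at most $4\Lambda^{3/2}$ under $\mathbb P_\rho$. Markov's inequality gives both upper bounds on $\chi$. Under $\mathbb P_\rho$, $\chi$ is at least $\Lambda^{1/2}/2$ times the square of a standard Gaussian, which gives the lower bound. □

### A.4. Proof of Lemma 3.4

*Proof.* For $\alpha,\beta$ with values in $[0,1]$ and $|r|<1$, put $P_r=\mathbb E_r[\alpha(X)\beta(Y)]$. We first prove
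$$\sqrt{P_rP_{-r}}\ge P_0^{\,1+2r^2/(1-r^2)}. \tag{10}$$
Both sides are continuous under $L^2$ approximation. We may therefore assume that $\alpha,\beta$ are smooth, have bounded derivatives, and are bounded away from zero.

Let $W,W'$ be standard Brownian motions with correlation $r$. Put $\varphi(t,x)=\log\mathbb E\,\alpha(x+W_{1-t})$, and solve
$$dX_t=u_t\,dt+dW_t,\qquad u_t=\nabla\varphi(t,X_t),\qquad X_0=0 .$$
Define $Y_t,v_t$ in the same way from $\beta$ and $W'$. Since $\partial_t\varphi+\frac12\Delta\varphi+\frac12\|\nabla\varphi\|^2=0$, Itô's formula gives
$$d\varphi(t,X_t)=\tfrac12\|u_t\|^2dt+u_t^\top dW_t,\qquad du_t=\nabla^2\varphi\,dW_t .$$

Let $\mathcal E=\frac12\mathbb E\int_0^1(\|u_t\|^2+\|v_t\|^2)\,dt$. The first identity gives
$$\mathbb E\log(\alpha(X_1)\beta(Y_1))=\log P_0+\mathcal E,$$
and hence $\mathcal E\le-\log P_0$. The second, with the Itô isometry and Cauchy–Schwarz, gives
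$$|\mathbb E\,u_t^\top v_t-u_0^\top v_0|\le\tfrac{|r|}2\,\mathbb E(\|u_t\|^2+\|v_t\|^2).$$
Girsanov's theorem and Jensen's inequality now yield
$$\log P_r\ge\log P_0+\mathcal E-\frac{\mathcal E-r\int_0^1\mathbb E\,u_t^\top v_t\,dt}{1-r^2}\ge\log P_0-\frac{2r^2\mathcal E-r\,u_0^\top v_0}{1-r^2}.$$
Neither $\mathcal E$ nor $u_0^\top v_0$ depends on $r$. Averaging the bounds for $r$ and $-r$ proves (10).

Take $r=\rho/(1-\rho)$, so that $2r^2/(1-r^2)=\nu$. Averaging over Alice's auxiliary randomness preserves the weight of a test. Hölder's inequality, (10), and Cauchy–Schwarz show that every test $\mathsf T'$ of weight $\Omega$ satisfies
$$(\mathbb E_0\mathsf T')^{1+\nu}\le\Omega^\nu\sqrt{\mathbb E_r\mathsf T'\,\mathbb E_{-r}\mathsf T'}\le\Omega^\nu\sqrt{\mathbb E_{-r}\mathsf T'}.$$
Apply this to
$$\mathsf T'(X,Y)=\mathsf T(\sqrt\rho\,\xi+\sqrt{1-\rho}\,X,\ \sqrt\rho\,\xi+\sqrt{1-\rho}\,Y),$$
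and average over a standard Gaussian $\xi$. Correlations $0$ and $-r$ become $\rho$ and $0$, respectively. Jensen's inequality on each side completes the proof. □

### A.5. Proof of Lemma 3.5

*Proof.* Pad the protocol to length $C$, make all its coins public, and extend its message functions arbitrarily to invalid inputs. Let $\mu_1$ be $\mathbb P_\rho$ conditioned on being active, and let $\mu_0$ be $\mathbb P_0$ conditioned on being inactive. Since $\mathbb P_0$ is a product law, $I(\mathsf a;\mathsf b)\le\log(1/0.99)\le1$ under $\mu_0$.

Choose the active position of each group uniformly. Draw the active pairs from $\mu_1$ and the other $N=G(B-1)$ pairs from $\mu_0$, all independently. Number the latter $1,\dots,N$. Let $\mathcal R$ consist of the coins, the active positions, and the active pairs, and let $\Pi$ be the transcript.

*Embedding one pair.* Given a pair $(\mathsf a,\mathsf b)$, the players publicly draw a uniform $i\in\{1,\dots,N\}$ and $\mathcal R_i=(\mathcal R,\mathsf a_{<i},\mathsf b_{>i})$. They put the given pair in position $i$. Alice privately completes the pairs after $i$ according to $\mu_0$, and Bob completes those before $i$. They run the protocol and *accept* if Alice's answer for the group of $i$ differs from the active position recorded in $\mathcal R$.

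If $(\mathsf a,\mathsf b)\sim\mu_0$, the input is valid and the group is uniform, so the acceptance probability is at most $0.15$. If $(\mathsf a,\mathsf b)\sim\mu_1$, the group has two active pairs whose roles are exchangeable given the input. Alice names the recorded one with probability at most $1/2$, so the acceptance probability is at least $1/2$.

Under $\mu_0$, independence of the pairs and the chain rule give
$$\sum_iI(\Pi;\mathsf a_i\mid\mathsf b_i,\mathcal R_i)\le\sum_iI(\Pi;\mathsf a_i\mid\mathsf a_{<i},\mathsf b_{\le N},\mathcal R)\le H(\Pi)\le C .$$
The same holds with the players exchanged and the order reversed. Also
$$I(\Pi;\mathsf b_i\mid\mathcal R_i)\le I(\Pi;\mathsf b_i\mid\mathsf a_i,\mathcal R_i)+I(\mathsf a_i;\mathsf b_i).$$
Therefore
$$\bar I:=\frac1N\sum_iI(\Pi;\mathsf a_i,\mathsf b_i\mid\mathcal R_i)\le\frac{2C}N+1. \tag{11}$$

*Truncation.* Fix $i$ and $\mathcal R_i$. Let $p_t$ be the probability of the $t$th bit given the earlier bits and the embedded pair. It depends on the pair only through the sender's input. Let $q_t$ be its probability under $\mu_0$ given only the earlier bits. Let $L_t^A$ and $L_t^B$ be the products of $p_j/q_j$, $j\le t$, over the bits sent by Alice and Bob, respectively. Then
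$$\mathbb E\log L_C^A+\mathbb E\log L_C^B=\bar I.$$

Set $\gamma=100(\bar I+2)$. A player stops and accepts instead of sending a bit that would raise that player's product above $e^\gamma$.

In the original process under $\mu_0$, $\log L_t^A$ is a submartingale and $1/L_t^A$ is a supermartingale. At the first crossing time $\sigma$, capped at $C$, we thus have
$$\mathbb E(\log L_\sigma^A)_+\le\mathbb E\log L_\sigma^A+\mathbb E(1/L_\sigma^A)\le\mathbb E\log L_C^A+1 .$$
The same holds for Bob. The probability of stopping early is at most $(\bar I+2)/\gamma=0.01$.

Let $\mathsf T$ be the acceptance probability after truncation. Removing the conditioning from $\mu_0$ and $\mu_1$ gives
$$\mathbb E_0\mathsf T\le0.17,\qquad\mathbb E_\rho\mathsf T\ge0.495. \tag{12}$$

For a transcript prefix $v$, let $Q^A(v)$ and $Q^B(v)$ be the products of the $q_t$ over each player's bits. The truncated protocol reaches $v$ with probability $\alpha_v(\mathsf a)\beta_v(\mathsf b)$, where $\alpha_v\le e^\gamma Q^A(v)$ and $\beta_v\le e^\gamma Q^B(v)$. Accepting at $v$ contributes one more factor in $[0,1]$, which depends on one player's input. The products $Q^A(v)Q^B(v)$ sum to one over the prefixes of each length. After averaging over the public variables, $\mathsf T$ is therefore a test of weight $\Omega=(C+1)e^{2\gamma}$.

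*Conclusion.* For large $C_0$, we have $\nu\le4\rho^2\le0.01$. Lemma 3.4 and (12) give $\Omega^\nu\ge0.495^{1.01}/\sqrt{0.17}>1.19$. By (11),
$$\log(C+1)+400\,C/N+600\ge0.04/\rho^2 .$$
If $C>N/\rho^2$, we are done because $N\ge GB/2$. Otherwise the assumption on $\rho$ gives $\log(C+1)+600\le0.02/\rho^2$ for large $C_0$. Then $C\ge N/(20000\rho^2)$. □

### A.6. Proof of Theorem 3.6

*Proof.* Set $\lambda=1$ and $f_k=0$ for $k>2$. Put $\varkappa=\min\{\sqrt{s\kappa/d},s\}$. It suffices to prove a bound of order $d(1+\varkappa)/\log^{12}d$.

*Step 1: The linear bound.* Let $a^1,a^2\in\{0,1\}^d$ have at most one common nonzero position, and take $f_k(w)=\frac14\|w\|^2-\frac23(a^k)^\top w$ for $k=1,2$. The minimizer is $e_i/3$ if position $i$ is common, and zero if there is none. This instance is in the class for all $s,\kappa\ge1$, and an $\epsilon$-solution distinguishes the two cases. Distinguishing them with bounded error requires $\Omega(d)$ bits (Razborov, 1992).

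We may therefore assume that $\varkappa\ge C_1\log^{12}d$ for a large constant $C_1$. Apply Lemma 3.3 with $n=\lfloor c_1\varkappa/\log^8d\rfloor$, where the small constant $c_1$ is chosen before $C_1$.

*Step 2: One block.* For $t\in\mathbb R$ and $\xi=(x,y)\in\mathbb R^{2D}$, define
$$\phi^A=\|A_1x-\eta tg-y\|^2+\eta^2(2t-g^\top x)_+^2+\eta^2(-t)_+^2,\qquad\phi^B=\|A_2x+y\|^2 ,$$
and $\phi=\phi^A+\phi^B$. Each player knows the respective function. Both functions are convex, and under the norm bounds of Lemma 3.3 their gradients are $O(1)$-Lipschitz.

Put $A=A_1+A_2$, $u=\eta A^{-1}g$, and $\bar u=(u,-A_2u)$. Since $x^\top Ax=\eta\|x\|^2$,
$$\|A^{-1}\|\le1/\eta,\qquad g^\top u=\|u\|^2=\|\eta A^{-\top}g\|^2=\chi,\qquad\|\bar u\|^2\le2\chi .$$
The residual $r=Ax-\eta tg$ has norm at most $\sqrt{2\phi}$, and $x-tu=A^{-1}r$. Together with $\|A_2x+y\|\le\sqrt\phi$, this gives
$$\|\xi-t\bar u\|\le4\sqrt\phi/\eta. \tag{13}$$

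If $\chi\ge2$, then $\phi(1,\bar u)=0$. If $\chi\le1$ and $t\ge0$, then
$$\sqrt\phi/\eta\ge2t-g^\top x=(2-\chi)t-g^\top A^{-1}r\ge t-\sqrt{2\phi}/\eta.$$
The last term of $\phi^A$ handles $t<0$, so
$$\chi\le1\quad\Longrightarrow\quad|t|\le3\sqrt\phi/\eta. \tag{14}$$

*Step 3: Fixing the signs.* Let $b=2D+1$. Parametrize a block of $b$ coordinates of $w$ by
$$\frac{\Lambda^3t}{\sqrt b}\mathbf 1+O\xi, \tag{15}$$
where $O$ is a linear isometry from $\mathbb R^{2D}$ onto $\mathbf 1^\perp$. Suppose that $O$ is uniformly random and $\chi\le\Lambda^3$. By the spherical cap bound, a given coordinate of (15) at $(1,\bar u)$ is nonpositive with probability at most
$$\exp\big(-D\Lambda^6/(b\|\bar u\|^2)\big)\le e^{-\Lambda^3/6}.$$
By a union bound and averaging, we can fix $O$ so that all $b$ coordinates are positive with $\mathbb P_\rho$-probability $1-o(1)$.

Call a pair *active* if the norm bounds hold, $2\le\chi\le\Lambda^3$, and these coordinates are positive. Call it *inactive* if the norm bounds hold and $\chi\le1$. For large $n$, these sets have the probabilities required in Section 3.3.

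*Step 4: Coupling the blocks.* For small $c_1$, we have $b\le s/2$. Set $G=\lfloor s/(2b)\rfloor$ and $B=\lfloor d/(Gb)\rfloor$. Then
$$s/4\le Gb\le s/2,\qquad2\le B\le4d/s,\qquad GB\ge d/(2b).$$
Given a valid selection input, assign a block to each pair and define
$$\Phi=\sum_{i=1}^G\Phi_i,\qquad\Phi_i=\sum_{j=1}^B\phi_{ij}(t_{ij},\xi_{ij})+\frac{\eta^2}B\Big(\sum_{j=1}^Bt_{ij}-1\Big)^2 .$$
As a function of $w$, $\Phi$ has an $L_0$-Lipschitz gradient for an absolute constant $L_0$. It vanishes at the point $w^\circ$ with $(t^\circ,\xi^\circ)=(1,\bar u)$ on active blocks and zero on inactive blocks. This point is nonnegative and has $Gb\le s$ nonzero entries.

By (14), the inactive blocks of group $i$ satisfy $\sum_jt_{ij}^2\le9\Phi_i/\eta^2$. The coupling term and Cauchy–Schwarz then give $|t_{ij}-1|\le4\sqrt{B\Phi_i}/\eta$ for its active block. Summing over the groups,
$$\|t-t^\circ\|^2\le25B\Phi/\eta^2. \tag{16}$$
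In every block, $\xi-\xi^\circ=(\xi-t\bar u)+(t-t^\circ)\bar u$. Thus (13), (15), and (16) imply
$$\|w-w^\circ\|^2=\Lambda^6\|t-t^\circ\|^2+\|\xi-\xi^\circ\|^2\le O(Bn^2\Lambda^{16})\,\Phi(w)\le O(c_1^2)\,\kappa\,\Phi(w). \tag{17}$$

*Step 5: The instance of (1).* We have $\Phi(0)=G\eta^2/B$. Define
$$\tilde\Phi(w)=\Phi\big(\sqrt{\Phi(0)/L_0}\;w\big)/\Phi(0),\qquad f(w)=\tilde\Phi(w)-\mathbf 1^\top w .$$
Bob holds the terms coming from $\phi^B$, and Alice holds the rest. For any of the $d$ coordinates outside the blocks, Alice adds only $w_l^2/2$, which forces that coordinate of the minimizer to zero with the required growth.

Both local functions are convex, and $\nabla f$ is $1$-Lipschitz. On the blocks,
$$F(w)=\tilde\Phi(w)+\|w\|_1-\mathbf 1^\top w\ge\tilde\Phi(w),$$
with equality for $w\ge0$. Hence $F^*=0$, and the rescaled $w^\circ$ is an $s$-sparse minimizer. For small $c_1$, (17) gives (2). Finally, $F(0)=1$, $\nabla f_2(0)=0$, and $\|\nabla f_1(0)\|_\infty\le\sqrt2+1$, so (3) holds.

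*Step 6: Reading off the active blocks.* From an $\epsilon$-solution, Alice undoes the scaling and names the block with the largest $t_{ij}$ in each group. By (16), $\|t-t^\circ\|^2\le25G\epsilon$. Each wrong group contributes at least $1/2$ to the left side, so at most a $50\epsilon\le0.05$ fraction of the groups is wrong. Including the failure probability, the expected fraction of errors is at most $0.15$.

Since $n\ge\frac12c_1C_1\log^4d$, the condition $\rho^{-2}\ge C_0\log(GB)$ holds for large $C_1$. Lemma 3.5 therefore gives
$$\mathcal C(d,s,\kappa,\epsilon)\ge c_0\,\frac d{2b}\cdot\frac{n^2}{\Lambda^2}=\Omega\Big(\frac{dn}{\Lambda^4}\Big)=\Omega\Big(\frac{d\varkappa}{\log^{12}d}\Big).\qquad\square$$
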